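\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{defn}{Definition}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}

\title{A Short Proof of the Sample Complexity of C-LUCB\\ in Correlated Multi-Armed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit fixed-confidence best-arm identification with correlated arms. Gupta, Joshi and Ya\u{g}an showed that their algorithm C-LUCB pays an $\mathrm{O}(\log(1/\delta))$ term only for the \emph{competitive} arms, of which there may be as few as two. We give a short proof of their theorem, with no loss in either the leading term or the additive term. The original proof shows that the best arm is sampled at a linear rate, and deduces that non-competitive arms are rarely selected. We need neither step. Outside a set of rounds controlled by a single use of Hoeffding's inequality, every round samples an arm that has not yet reached its quota of samples, and adding up the quotas proves the theorem. The argument does not depend on how the second arm of a round is chosen. It therefore also bounds the sample complexity of the variants 2-LUCB and C-LUCB++, which the original paper left open.
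\end{abstract}

\section{Introduction}

In a \emph{multi-armed bandit} problem, a player learns about $K$ unknown reward distributions, called arms, by sampling them sequentially. In fixed-confidence \emph{best-arm identification}, the player must name the arm of largest mean with error probability at most $\delta$, and is charged for each sample. For classical algorithms such as LUCB \cite{kalyanakrishnan,jamieson}, every arm adds a term of order $\log(1/\delta)$ to this cost.

\medskip\noindent
\textbf{Best-arm Identification with Correlated Arms.} Gupta, Joshi and Ya\u{g}an \cite{gjy} consider a player who knows upper bounds on the conditional mean reward of each arm given the reward of another. Samples of the best arm can then rule out certain other arms, called non-competitive. The main result of \cite{gjy}, its Theorem~2, says that these arms do not appear in the $\delta$-dependent part of the sample complexity of the C-LUCB algorithm. Its proof uses nine lemmas and treats four types of rounds separately.

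\medskip\noindent
\textbf{Proposed Proof.} We use one observation for all arms: C-LUCB cannot select two arms that are both well sampled. If the first selected arm is well sampled, optimism forces it to be the best arm. If the second is also well sampled, the best arm has already eliminated it. Here ``well sampled'' means of order $\log t$ samples at round $t$ for a non-competitive arm, and of order $\log t+\log(1/\delta)$ samples for a competitive one. Counting samples bounds the number of rounds by the desired quantity plus a multiple of its own logarithm, and the theorem follows.

\medskip\noindent
\textbf{Organization of the rest of the paper.} Sections~\ref{sec:model}--\ref{sec:algo} describe the model, earlier work and the algorithm. Section~\ref{sec:results} states the results, and Section~\ref{sec:variants} extends them to variants of C-LUCB. The complete proof of the main theorem is in Appendices~\ref{app:lemmas}--\ref{app:correct}.

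\section{The Correlated Multi-Armed Bandit Model}\label{sec:model}

The set of arms is $\cK=\{1,\dots,K\}$, with $K\ge2$. Their rewards form a random vector $(R_1,\dots,R_K)\in[0,1]^K$ with means $\mu_k$. The successive samples $X_{k,1},X_{k,2},\dots$ of arm $k$ are independent copies of $R_k$. We assume nothing about the dependence between samples of different arms. There is a unique best arm $k^*$, and the gaps are
\[
\Delta_k=\mu_{k^*}-\mu_k\quad(k\ne k^*),\qquad \Delta_{k^*}=\min_{k\neq k^*}\Delta_k .
\]
The player is given $\delta\in(0,1)$ and the following information.

\begin{defn}[Pseudo-Rewards \cite{gcjy,gjy}]
The pseudo-rewards are known functions $s_{\ell,k}:[0,1]\to[0,1]$ with $\E[R_\ell\mid R_k=r]\le s_{\ell,k}(r)$ and $s_{k,k}(r)=r$. The expected pseudo-rewards are $\phi_{\ell,k}=\E[s_{\ell,k}(R_k)]$.
\end{defn}

Taking expectations gives
\begin{equation}\label{eq:phi}
\phi_{\ell,k}\ge\mu_\ell,\qquad \phi_{k,k}=\mu_k .
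\end{equation}

\section{Related Prior Work}\label{sec:prior}

\subsection{Existing proof strategies}

\noindent
\textbf{The original analysis of C-LUCB:} The only earlier proof of the theorem that we know is the one in \cite{gjy}. It shows that the best arm has at least $t/K$ samples at round $t$ with high probability (Lemmas~5 and~6 there). From this it derives a summable bound on the probability that a non-competitive arm is sampled without the best arm (Lemmas~4 and~7). A four-case analysis handles the remaining rounds (Lemmas~8 and~9). The first two steps parallel the bounded-regret argument of Lattimore and Munos \cite{lattimore}. We keep one idea from this proof, that samples of the best arm suffice to eliminate a non-competitive arm, but we invoke none of its lemmas.

\medskip\noindent
\textbf{UCB and LUCB:} That a well-sampled sub-optimal arm cannot have the largest optimistic index is the argument of Auer, Cesa-Bianchi and Fischer \cite{auer}. Charging every round to an under-sampled arm is the standard way to analyze LUCB \cite{kalyanakrishnan,jamieson}. We use both ideas.

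\medskip\noindent
\textbf{Top Two algorithms with a UCB leader:} The closest argument to ours is that of Jourdan and Degenne \cite{jourdan} for classical Gaussian bandits, which builds on \cite{degenne}. They use concentration events that do not depend on $\delta$, show that a UCB leader is the best arm in all but logarithmically many rounds, and obtain an implicit inequality for the stopping time. Our proof shares these features. Their main difficulty is to control how often each second arm is chosen. What we add is that the elimination rule of C-LUCB makes such control unnecessary, for competitive and non-competitive arms alike.

\subsection{The confidence sequence}

As in \cite{gjy}, the algorithm may use any anytime confidence radius $B(n,\eta)\ge0$ with the following two properties for $\eta\in(0,1/4]$. Write $\lambda(x)=\max\{1,\log(1/x^2)\}$.
\begin{itemize}
\item[(B1)] If $\bar Y_n$ is the average of the first $n$ terms of an i.i.d.\ sequence in $[0,1]$ with mean $\mu$, then each of the events $\{\exists n:\bar Y_n>\mu+B(n,\eta)\}$ and $\{\exists n:\bar Y_n<\mu-B(n,\eta)\}$ has probability at most $\eta/2$.
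\item[(B2)] There is a constant $\zeta$, depending only on $B$, such that for all $x\in(0,2]$,
\[
B(n,\eta)<\frac x4\qquad\text{whenever}\qquad n\ge\frac{\zeta}{x^2}\log\frac{\lambda(x)}{\eta}.
\]
\end{itemize}
Property (B1) is what the union bound in Theorem~1 of \cite{gjy} uses. Property (B2) is how the constant $\zeta$ is introduced in Lemma~9 there. Appendix~\ref{app:standard} verifies both for the radius of Howard et al.\ \cite{howard}.

The paper \cite{gjy} writes $\log(1/x^2)$ where we write $\lambda(x)$. The two agree for $x\le e^{-1/2}$. Some truncation has to be understood there too, since otherwise its sample complexity bound would tend to $-\infty$ as a gap tends to $1$.

\section{The Correlated-LUCB Algorithm}\label{sec:algo}

\subsection{Empirical Pseudo-Rewards and indices}

Let $n_k(t)$ be the number of samples of arm $k$ drawn before round $t$. Define
\[
\bar\phi_{\ell,k}(n)=\frac1n\sum_{i=1}^n s_{\ell,k}(X_{k,i}),\qquad
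\hat\phi_{\ell,k}(t)=\bar\phi_{\ell,k}(n_k(t)),
\]
and the two radii
\[
b_k(t)=B\Big(n_k(t),\frac{\delta}{2K}\Big),\qquad w_k(t)=\sqrt{\frac{2\log t}{n_k(t)}} .
\]
If $n_k(t)=0$, we set $\hat\phi_{\ell,k}(t)=0$ and $b_k(t)=w_k(t)=\infty$. We drop the argument $t$ when it is clear.

\begin{defn}[CrossUCB, PseudoUCB and LCB Indices \cite{gjy}]
For $\ell,k\in\cK$, let
\[
\tilde U_{\ell,k}=\hat\phi_{\ell,k}+b_k,\qquad I_{\ell,k}=\hat\phi_{\ell,k}+w_k,\qquad L_k=\hat\phi_{k,k}-b_k,
\]
and let $\tilde U_\ell=\min_{k}\tilde U_{\ell,k}$ and $I_\ell=\min_k I_{\ell,k}$.
\end{defn}

\subsection{C-LUCB Algorithm}

The algorithm starts from the active set $\cA_1=\cK$. Round $t$ has three steps.
\begin{enumerate}
\item \textbf{Sampling:} Breaking ties arbitrarily, sample the two arms
\[
m_1(t)=\argmax_{k\in\cA_t}I_k(t),\qquad
m_2(t)=\argmax_{k\in\cA_t\setminus\{m_1(t)\}}\min\{\tilde U_{k,k}(t),I_k(t)\}.
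\]
\item \textbf{Elimination:} Update the indices, and set
\[
\cA_{t+1}=\Big\{k\in\cA_t:\ \tilde U_k(t+1)\ge\max_{\ell\in\cA_t}L_\ell(t+1)\Big\}.
\]
\item \textbf{Stopping:} If fewer than two arms remain, stop and return the remaining arm, if any.
\end{enumerate}
We write $T\le\infty$ for the number of rounds and $N=2T$ for the number of samples.

\section{Sample Complexity Results}\label{sec:results}

\subsection{Competitive and Non-competitive arms}

\begin{defn}[Competitive arms \cite{gjy}]
Arm $k$ is non-competitive if $\phi_{k,k^*}$ is below the second largest mean, that is, if $\phi_{k,k^*}<\mu_{k^*}-\Delta_{k^*}$. The other arms are competitive and form the set $\cC$.
\end{defn}

By \eqref{eq:phi}, $k^*\in\cC$. The leading term of the sample complexity is $2H$, where
\[
H=\sum_{k\in\cC}h_k,\qquad h_k=\frac{\zeta}{\Delta_k^2}\log\frac{2K\lambda(\Delta_k)}{\delta}.
\]

\subsection{Analysis of C-LUCB}

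The good event of \cite{gjy} is $\cE=\cE_1\cap\cE_2\cap\cE_3$, where
\begin{align*}
\cE_1&=\{\forall t,k:\ |\hat\phi_{k,k}(t)-\mu_k|\le b_k(t)\},\\
\cE_2&=\{\forall t,k:\ \phi_{k^*,k}\le\tilde U_{k^*,k}(t)\},\\
\cE_3&=\{\forall t,k:\ \phi_{k,k^*}\le\tilde U_{k,k^*}(t)\}.
\end{align*}

\begin{thm}[Correctness]\label{thm:correct}
We have $\Pr(\cE)\ge1-\delta$, and on $\cE$ the arm $k^*$ is never eliminated.
\end{thm}

This is Theorem~1 of \cite{gjy}, and Appendix~\ref{app:correct} recalls its short proof. The main theorem is the following.

\begin{thm}[Sample complexity]\label{thm:main}
Let $t_0=\inf\{\tau\ge2:\Delta_{k^*}\ge4\sqrt{2K\log(\tau)/\tau}\}$. Then
\begin{equation}\label{eq:main}
\E[N\mid\cE]\le\sum_{k\in\cC}\frac{2\zeta}{\Delta_k^2}\log\frac{2K\lambda(\Delta_k)}{\delta}+\frac{3K+2Kt_0}{1-\delta}.
\end{equation}
\end{thm}

Theorem~2 of \cite{gjy} is this inequality with the further positive term $\frac{2}{1-\delta}\big(\frac{(K+1)^3}{t_0}+\frac{2}{t_0^2}\big)$ on the right.

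\medskip\noindent
\textit{Proof Sketch.} In all but $Z$ rounds, where $\E[Z]\le K^2$, every $\hat\phi_{\ell,k}$ is within $w_k$ of $\phi_{\ell,k}$. Each such round samples an arm $i$ with $w_i\ge\Delta_i/5$ or a competitive arm $i$ with $b_i\ge3\Delta_i/10$. Counting these samples gives
\[
T\le Z+K+\tfrac45H+a\log T,\qquad\text{where}\quad a=50\sum_{k\in\cK}\Delta_k^{-2}.
\]
Solving for $T$ gives \eqref{eq:main}. The details are in Appendices~\ref{app:lemmas} and~\ref{app:main}, which also prove the following.

\begin{coro}\label{cor:path}
On $\cE$, and hence with probability at least $1-\delta$, we have $N\le2H+d$. Here
\[
d=\tfrac52\big(Z+K+a\log(2a)\big)
\]
is a random variable that does not depend on $\delta$, and $\E[d]\le3K+2Kt_0$.
\end{coro}

\subsection{Comparison with the original analysis}

\noindent
\textbf{The role of $\cE$:} We use $\cE$ only through Theorem~\ref{thm:correct}. So \eqref{eq:main} holds conditionally on any event of probability at least $1-\delta$ on which $k^*$ survives. Appendix~D of \cite{gjy} uses an upper bound on $\hat\phi_{k,k^*}$, whereas $\cE_3$ as stated supplies a lower bound. Our proof covers $\cE_3$ with either direction of the inequality.

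\medskip\noindent
\textbf{The additive term:} Corollary~\ref{cor:path} makes explicit the term $d$ in Corollary~1 of \cite{gjy}. Its mean is $\mathrm{O}(K^2+a\log a)$, which is sharper than the bound in terms of $t_0$. The term must be allowed to be random: Appendix~\ref{app:example} shows that no deterministic constant independent of $\delta$ can replace it.

\medskip\noindent
\textbf{Samples of non-competitive arms:} Unlike \cite{gjy}, we prove no constant bound on the rounds spent on non-competitive arms. We allow each such arm a quota of order $\log T$, which costs little compared with $T$ itself. This is why the linear growth of $n_{k^*}(t)$ is not needed.

\section{Variants of C-LUCB}\label{sec:variants}

Three variants are proposed in \cite{gjy} without sample complexity bounds. Two of them keep the rule for $m_1(t)$. The 2-LUCB algorithm changes only the choice of $m_2(t)$. The C-LUCB++ algorithm also eliminates at level $\delta/(3K)$ instead of $\delta/(2K)$, and has an additional stopping test.

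\begin{coro}\label{cor:variants}
Theorem~\ref{thm:main} and Corollary~\ref{cor:path} hold for every rule that chooses $m_2(t)$ in $\cA_t\setminus\{m_1(t)\}$, and in particular for 2-LUCB. They hold for C-LUCB++ with $3K$ in place of $2K$ in $b_k$, in $h_k$ and in the logarithm in \eqref{eq:main}.
\end{coro}

\begin{proof}
The proofs use nothing about $m_2(t)$ except that it is active and differs from $m_1(t)$. C-LUCB++ is an algorithm of this kind, run with confidence parameter $2\delta/3$ and possibly stopped early.
\end{proof}

\section{Concluding Remarks}

The guarantee for C-LUCB follows from an optimistic first arm and the elimination rule alone. Our argument leaves two questions open.

\medskip\noindent
\textbf{The maxmin-LUCB algorithm:} This third variant from \cite{gjy} chooses its first arm without an exploration bonus, so Lemma~\ref{lem:key} does not apply to it.

\medskip\noindent
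\textbf{The $\log K$ term:} Our bound for C-LUCB++ keeps $K$ inside every logarithm. We do not know whether it can be removed for the sub-optimal arms.

\appendix

\section{Standard Results from Previous Works}\label{app:standard}

Let $\bar Y_n$ and $\mu$ be as in (B1).

\begin{fact}[Hoeffding's inequality \cite{hoeffding}]\label{fact:hoeffding}
For all $n\ge1$ and $\epsilon>0$, $\Pr(|\bar Y_n-\mu|\ge\epsilon)\le2e^{-2n\epsilon^2}$.
\end{fact}

The rest of this appendix only exhibits a radius that satisfies (B1) and (B2).

\begin{fact}[{\cite[Eq.~(11)]{howard}}, applied to each tail at level $\eta/2$]
Property (B1) holds for
\[
B(n,\eta)=0.85\sqrt{\frac{\log\log(2n)+0.72\log(10.4/\eta)}{n}} .
\]
\end{fact}

This radius satisfies (B2) with $\zeta=200$. Indeed, for $\eta\le1/4$ we have $0.72\log(10.4/\eta)\le2\log(1/\eta)$, so $B(n,\eta)^2\le\frac{3}{2n}\log\frac{\log(en)}{\eta}$. Put $M=\log(\lambda(x)/\eta)>1$ and write $n=yM/x^2$ with $y\ge200$. Then $\log(en)\le yM+\lambda(x)\le2yM\lambda(x)$, and therefore
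\[
B(n,\eta)^2\le\frac{3x^2}{2yM}\big(\log(2y)+\log M+M\big)\le\frac{3(2+\log(2y))}{2y}\,x^2<\frac{x^2}{16}.
\]

\section{Intermediate lemmas}\label{app:lemmas}

Call a positive integer $t$ \emph{typical} if $t\ge2$ and
\[
|\bar\phi_{\ell,k}(n)-\phi_{\ell,k}|\le\sqrt{\frac{2\log t}{n}}\qquad\text{for all }\ell,k\in\cK\text{ and }1\le n\le t .
\]
In a typical round, $|\hat\phi_{\ell,k}-\phi_{\ell,k}|\le w_k$ for all $\ell$ and $k$. Let $Z$ be the number of positive integers that are not typical. It is a function of the rewards $X_{k,n}$ alone and does not involve $\delta$.

\begin{lem}\label{lem:Z}
$\E[Z]\le K^2$.
\end{lem}

\begin{proof}
By Fact~\ref{fact:hoeffding} and a union bound, $\E[Z]\le1+\sum_{t\ge2}K^2t\cdot2t^{-4}\le1+K^2/2\le K^2$.
\end{proof}

Call arm $i$ \emph{settled} at round $t$ if $w_i(t)<\Delta_i/5$ and, in case $i\in\cC$, also $b_i(t)<3\Delta_i/10$. A settled competitive arm thus has $w_i+b_i<\Delta_i/2$.

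\begin{lem}\label{lem:key}
If $t\le T$ is typical and $k^*\in\cA_t$, then $m_1(t)$ and $m_2(t)$ are not both settled.
\end{lem}

\begin{proof}
Suppose both are settled. Since $t$ is typical, \eqref{eq:phi} gives $I_{k^*}\ge\min_j\phi_{k^*,j}\ge\mu_{k^*}$. A settled arm $i\ne k^*$ has $I_i\le I_{i,i}\le\mu_i+2w_i<\mu_{k^*}$. Hence $m_1(t)=k^*$.

Let $k=m_2(t)\neq k^*$. Put $j=k$ if $k\in\cC$, and $j=k^*$ otherwise. In both cases $j$ is settled and competitive, and $\phi_{k,j}\le\mu_{k^*}-\Delta_j$. Therefore
\[
\tilde U_k\le\phi_{k,j}+w_j+b_j<\mu_{k^*}-\frac{\Delta_j}{2}\le\mu_{k^*}-\frac{\Delta_{k^*}}{2}<\mu_{k^*}-w_{k^*}-b_{k^*}\le L_{k^*}.
\]
These are the indices used for elimination at the end of round $t-1$, when $k^*$ was active. So $k\notin\cA_t$, a contradiction.
\end{proof}

\section{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:path}}\label{app:main}

\noindent
\textbf{Counting rounds.} Assume $\cE$, so that $k^*$ is always active, and fix a positive integer $t\le T$. Suppose arm $i$ is not settled at a round $u\le t$. If $w_i(u)\ge\Delta_i/5$, then $n_i(u)\le50\log(t)/\Delta_i^2$. Otherwise $i\in\cC$ and $b_i(u)\ge3\Delta_i/10$. Since $\lambda$ is non-increasing, (B2) with $x=6\Delta_i/5$ then gives $n_i(u)\le\frac{25}{36}h_i\le\frac45h_i$. In both cases
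\[
n_i(u)\le q_i:=\frac{50\log t}{\Delta_i^2}+\frac45\,h_i\,\mathbf{1}\{i\in\cC\}.
\]
So arm $i$ is sampled while unsettled in at most $q_i+1$ of the first $t$ rounds. By Lemma~\ref{lem:key}, every typical round contains such a sample. Recalling that $a=50\sum_i\Delta_i^{-2}$, we obtain\footnote{If every arm is sampled once before round $1$, the counts start from $1$ and the term $K$ disappears. This pays for the $K$ initial samples, so the results also hold with that initialization.}
\[
t\le Z+\sum_{i\in\cK}(q_i+1)=Z+K+\tfrac45H+a\log t .
\]
The inequality $\log y\le y-1$ at $y=t/(5a)$ gives $a\log t\le t/5+a\log(5a/e)\le t/5+a\log(2a)$. Hence $t\le H+\frac54(Z+K+a\log(2a))$. This holds for every integer $t\le T$, so
\begin{equation}\label{eq:path}
N\le2H+d\quad\text{on }\cE,\qquad d=\tfrac52\big(Z+K+a\log(2a)\big).
\end{equation}

\noindent
\textbf{Comparing with $t_0$.} By definition, $t_0\ge32K\log(t_0)/\Delta_{k^*}^2\ge64\log2$. Thus $\log t_0>25/8$, which in turn gives $t_0\ge100K/\Delta_{k^*}^2\ge\max\{2a,100K\}$. It follows that
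\[
a\log(2a)\le\frac{50K}{\Delta_{k^*}^2}\log t_0\le\frac{25}{16}\,t_0\le\frac{25}{32}\,Kt_0,
\]
while Lemma~\ref{lem:Z} gives $\E[Z]\le K^2\le Kt_0/100$. As $\frac{25}{32}+\frac1{100}<\frac45$, we get $\E[d]\le3K+2Kt_0$. Together with \eqref{eq:path}, this proves Corollary~\ref{cor:path}. Finally, $d\ge0$, so
\[
\E[N\mid\cE]\le2H+\frac{\E[d]}{\Pr(\cE)}\le2H+\frac{3K+2Kt_0}{1-\delta},
\]
which is Theorem~\ref{thm:main}. \qed

\section{Proof of Theorem~\ref{thm:correct}}\label{app:correct}

The event $\cE$ is an intersection of $4K$ one-sided statements. By (B1), each fails with probability at most $\delta/(4K)$, so $\Pr(\cE)\ge1-\delta$. On $\cE$, for every round and every arm $\ell$, \eqref{eq:phi} gives
\[
\tilde U_{k^*}\ge\min_k\phi_{k^*,k}\ge\mu_{k^*}\ge\mu_\ell\ge L_\ell .
\]
So $k^*$ passes every elimination step. \qed

\section{The additive term in Corollary~\ref{cor:path} must be random}\label{app:example}

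This example is not used in the proofs above. Let arm $1$ be Bernoulli with mean $3/4$, let arms $2$ and $3$ always pay $1/2$, and let $s_{\ell,k}\equiv1$ for $\ell\ne k$. Take $\delta=4^{-n}/2$, so that $H=\mathrm{O}(n)$.

With probability $2\delta$, the first $n$ rewards of arm $1$ are all zero. Assume this event. While $n_1(t)\le n$, every lower index is at most $1/2$ and all upper indices of arms $2$ and $3$ are at least $1/2$, so these two arms stay active. If $n_1(t)=n$ and $t<e^{n/8}$, then $I_1(t)\le\sqrt{2\log(t)/n}<1/2$, so C-LUCB samples arms $2$ and $3$ and $n_1$ does not increase. Hence $T\ge e^{n/8}-1$. For any fixed number $d_0$ and all large $n$, it follows that $\Pr(N\le2H+d_0)\le1-2\delta$.

\end{document}
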